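\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Xn}{\widehat{\mathcal X}_n}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\MAD}{MAD}
\DeclareMathOperator{\diag}{diag}

\title{Affine invariance and distribution-free estimation of depth\\ for fuzzy random variables}
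\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspace depth in $\R^p$ is affine invariant and can be estimated at a rate which does not depend on the distribution. We ask whether a depth for fuzzy data can have both properties. For $p\ge2$ it cannot, unless it is constant, if it is built like the fuzzy projection and Tukey depths from the distribution of the support function in a bounded number of directions at a time. For every sample size, the minimax error of any such affine invariant $[0,1]$-valued function is at least $1/16$ of its oscillation. We then overcome this obstruction by translating each observation by a Gaussian vector whose covariance measures differences in shape. The resulting depth generalizes halfspace depth, and it is semilinear and geometric for $\rho_r$, $1<r<\infty$, under functional symmetry. For a fixed smoothing parameter, it is estimated uniformly over all fuzzy sets and all distributions at the minimax rate $\sqrt{p/n}$. A variant covers $F$-symmetry. The corresponding projection depth attains the same rate under a regularity condition on the smoothed marginals.
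\end{abstract}

\section{Introduction}

Tukey's halfspace depth \cite{Tukey} owes its place in multivariate analysis to three features:
\begin{itemize}
\item[(a)] It is affine invariant, so it does not depend on the units or the coordinates.
\item[(b)] It orders the space from the center outward, in the sense of Zuo and Serfling \cite{ZS}.
\item[(c)] A sample of size $n$ determines it, at all points at once, up to an error of order $\sqrt{p/n}$, whatever the distribution.
\end{itemize}
The last feature holds because halfspaces form a Vapnik--Chervonenkis (VC) class; see \cite{DG}. It would be especially valuable for fuzzy data, where there is seldom a credible model to fall back on.

Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT22} formulated (a) and (b) for fuzzy data through the notions of semilinear and geometric depth. Their method for adapting a multivariate depth is to replace the projections $\langle u,x\rangle$ of a point by the values $s_A(u,\alpha)$ of the support function of a fuzzy set. It has produced a Tukey depth \cite{GNT22} (see \cite{CLM} for crisp sets), simplicial depths \cite{GNT23}, and a projection depth and several $L^r$-type depths \cite{GNT24}. Less is known about (c). Almost sure convergence of the sample fuzzy Tukey depth, for each fixed continuous distribution, is the subject of \cite[Theorem 3.7]{GNT26}. That statement gives no rate, and the same paper points out that fuzzy halfspaces are not a VC class.

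Our starting point is a contrast found in \cite{GNT24}. Projection depth takes a supremum over the directions and is affine invariant. The $L^r$-type depths average over the directions, which makes them easier to estimate, but they are only rigid-body invariant. It is natural to hope that a better way of combining the directions, or a preliminary standardization, would bring together the advantages of both.

Our first result, Theorem \ref{th:imp}, rules out a large class of such attempts. Say that a depth has \emph{finite order} if, for some $k$, it depends only on the joint distributions of the support function in $k$ directions at a time. For $p\ge2$, an affine invariant function of finite order can be estimated with distribution-free accuracy only if it is constant. No other property of depth functions is used, any estimator is allowed, and assuming continuous distributions does not help. Rigid-body invariance, together with invariance under a single change of unit in one coordinate, is enough for this conclusion.

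Our second result, Theorem \ref{th:tukey}, shows that (a), (b) and (c) are nevertheless compatible in every dimension, when (b) refers to the functional symmetry of \cite{GNT24}. We attach to each pair of fuzzy sets an equivariant matrix which measures how their shapes differ, and we use it as the covariance of a random translation. Precise data have no differences in shape and are left untouched. After this \emph{jittering}, the marginal distribution functions can be estimated simultaneously in all directions and levels, with no assumption on the distribution (Theorem \ref{th:dkw}). To our knowledge, this gives the first extension of halfspace depth to fuzzy sets, or to compact convex sets in dimension $p\geq 2$, which is known to keep the three features.

The closest earlier work concerns functional data. Inconsistency of particular infimum-type depths was found by Kuelbs and Zinn \cite{KZ13} and by Gijbels and Nagy \cite{GN}. Positive results exist for integrated \cite{NGOH}, spatial \cite{GYK} and regularized halfspace \cite{YDL} depths. Those constructions rely on a fixed measure or norm, which linear transformations of fuzzy sets do not preserve. Smoothing a process by adding an independent random variable, before computing a depth, is an idea of Kuelbs and Zinn \cite{KZ15}. What is new here is an equivariant choice of the noise which makes the bounds uniform over all distributions. Our lower bound is of the type introduced by Bahadur and Savage \cite{BS}. Its proof combines Le Cam's mixture method, priors with matching moments \cite{LNS}, and the contraction of projective space by matrices used by Furstenberg \cite{Fur}.

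Section \ref{sec:prelim} fixes the notation. Depths of finite order are studied in Section \ref{sec:finite} and jittered depths in Section \ref{sec:jit}. Section \ref{sec:ex} gives examples. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:concl} discusses the scope of the results.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Fuzzy sets}

We write $\Fc$ for the class of functions $A:\R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $\alpha\in(0,1]$, and $A_0=\mathrm{clo}\{A>0\}$ are non-empty, compact and convex. A crisp set $S$ is identified with its indicator $\I_S$, and $\|S\|=\max_{x\in S}\|x\|$. The closed unit ball is $\mathbb B$ and the unit sphere is $\Sp$.

The \emph{support function} of $A$ is $s_A(u,\alpha)=\max_{x\in A_\alpha}\langle u,x\rangle$, which we define for all $u\in\R^p$. A real function on $\R^p\times[0,1]$ is the support function of an element of $\Fc$ if and only if it is sublinear in $u$ and, as a function of $\alpha$, non-increasing, left-continuous on $(0,1]$ and right-continuous at $0$ (see \cite{DK,DS}). Sums and linear images are taken level by level, so that
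\begin{equation}\label{eq:supp}
s_{M\cdot A+V}(u,\alpha)=s_A(M^Tu,\alpha)+s_V(u,\alpha).
\end{equation}
The metric $\rho_r(A,B)$ is the $L^r$ norm of $s_A-s_B$ for the uniform probability on $\Sp\times[0,1]$.

\subsection{Fuzzy random variables}

A \emph{fuzzy random variable} is a random element $\X$ of $\Fc$, endowed with the $\sigma$-algebra generated by the maps $A\mapsto s_A(u,\alpha)$. The class of all of them, on arbitrary probability spaces, is denoted by $L^0$. We call $\X$ \emph{bounded} if $\|\X_0\|$ is bounded by a constant. We call it \emph{continuous} if $s_\X(u,\alpha)$ has no atoms for any $(u,\alpha)\in\Sp\times[0,1]$. The continuous ones form the class $C^0$.

The variable $\X$ is \emph{$F$-symmetric} with respect to $A$ if each $s_\X(u,\alpha)-s_A(u,\alpha)$ has a symmetric distribution. It is \emph{functionally symmetric} if the processes $s_\X-s_A$ and $s_A-s_\X$ have the same distribution.

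Throughout, $\X_1,\dots,\X_n$ are independent copies of $\X$, and $\Xn$ is a fuzzy random variable having their empirical distribution.

\subsection{Semilinear and geometric depth}

A depth $D(A;\X)$ is always assumed to depend on $\X$ only through its distribution. The following properties come from \cite{GNT22,GNT24}. In P3 and P4, $A$ is any maximizer of $D(\cdot\,;\X)$ and $d$ is a metric.
\begin{itemize}
\item[\bf P1.] $D(M\cdot U+V;M\cdot\X+V)=D(U;\X)$ for all regular matrices $M$ and all $U,V\in\Fc$.
\item[\bf P1$*$.] The identity in P1 holds when $M$ is orthogonal.
\item[\bf P2.] A center of symmetry of $\X$, for a specified notion of symmetry, maximizes $D(\cdot\,;\X)$.
\item[\bf P3a.] $D((1-t)\cdot A+t\cdot U;\X)\ge D(U;\X)$ for all $U$ and all $t\in[0,1]$.
\item[\bf P3b.] $D(U;\X)\ge D(V;\X)$ whenever $d(A,V)=d(A,U)+d(U,V)$.
\item[\bf P4a.] $D(A+t\cdot U;\X)\to0$ as $t\to\infty$, for all $U\ne\I_{\{0\}}$.
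\item[\bf P4b.] $D(A_n;\X)\to0$ whenever $d(A_n,A)\to\infty$.
\end{itemize}
A depth is \emph{semilinear} if it satisfies P1, P2, P3a and P4a. It is \emph{geometric} for $d$ if it satisfies P1, P2, P3b and P4b.

The fuzzy Tukey and projection depths are
\begin{align*}
D_{FT}(A;\X)&=\inf_{u,\alpha}\min\big\{\Pp(s_\X(u,\alpha)\le s_A(u,\alpha)),\ \Pp(s_\X(u,\alpha)\ge s_A(u,\alpha))\big\},\\
D_{FP}(A;\X)&=\inf_{u,\alpha}\Big(1+\frac{|s_A(u,\alpha)-\med(s_\X(u,\alpha))|}{\MAD(s_\X(u,\alpha))}\Big)^{-1}.
\end{align*}
Here $(u,\alpha)$ ranges over $\Sp\times[0,1]$, $\med$ is the midpoint of the interval of medians, $\MAD$ is the median absolute deviation, and $0/0=0$. For points and random vectors, they reduce to the multivariate halfspace and projection depths.

\subsection{Minimax error}

For $\Hh\subseteq L^0$ and $D:\Fc\times\Hh\to[0,1]$, set
$$
R_n(D,\Hh)=\sup_{A\in\Fc}\ \inf_{T}\ \sup_{\X\in\Hh}\E\,|T(\X_1,\dots,\X_n)-D(A;\X)|,
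$$
where $T$ ranges over all measurable real functions. We say that $D$ is \emph{estimable} on $\Hh$ if $R_n(D,\Hh)\to0$. This is much weaker than (c): it concerns one fuzzy set at a time, and it allows any estimator and any rate.

\section{Depths of finite order and their properties}\label{sec:finite}

\subsection{Definition}

\begin{definition}
A function $D:\Fc\times\Hh\to[0,1]$ has \emph{order $k$} if $D(\cdot\,;\X)=D(\cdot\,;\Y)$ for all $\X,\Y\in\Hh$ with the following property: for every $u_1,\dots,u_k\in\Sp$, the processes
$$
\big(s_\X(u_i,\alpha)\big)_{i\le k,\ \alpha\in[0,1]}\qquad\text{and}\qquad\big(s_\Y(u_i,\alpha)\big)_{i\le k,\ \alpha\in[0,1]}
$$
have the same distribution. It has \emph{finite order} if it has order $k$ for some $k$.
\end{definition}

\begin{remark}
All $k$-tuples of directions may be used, and they may be combined in any way. The depths $D_{FT}$ and $D_{FP}$, the simplicial depths $D_{mS}$ and $D_{FS}$ of \cite{GNT23} and the natural raised depths $RD_r$ of \cite{GNT24} have order 1. The location raised depths $RD_r^\theta$ have order 2. The order remains finite if the data are first standardized by a matrix computed from marginal quantiles, or from the covariance function of $s_\X$.
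\end{remark}

\subsection{Properties}

In this subsection, $\Hh$ is $L^0$, or $C^0$, or the class of the bounded elements of one of them. A \emph{similarity} is a non-zero multiple of an orthogonal matrix.

\begin{theorem}\label{th:imp}
Let $p\ge2$, and let $D:\Fc\times\Hh\to[0,1]$ have finite order and satisfy P1$*$. Assume there is a regular matrix $M$, not a similarity, such that $D(M\cdot A;M\cdot\X)=D(A;\X)$ for all $A\in\Fc$ and $\X\in\Hh$. Then
$$
R_n(D,\Hh)\ \ge\ \frac{\sup D-\inf D}{16}\qquad\text{for every }n.
$$
In particular, $D$ is estimable on $\Hh$ only if it is constant.
\end{theorem}

\begin{corollary}\label{cor:imp}
Let $p\ge2$. A $[0,1]$-valued depth of finite order which is semilinear, or geometric for an unbounded metric, is estimable on $\Hh$ only if it is identically zero. Moreover, $R_n(D_{FP},C^0)\ge1/16$ and $R_n(D_{FT},C^0)\ge1/32$ for every $n$.
\end{corollary}

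The invariance assumption in Theorem \ref{th:imp} is sharp, as the usual integrated depth shows.

\begin{proposition}\label{pr:sharp}
Let $G$ be a group of regular matrices containing the orthogonal ones. There exists a non-constant function of finite order, estimable on $\Hh$ and satisfying the identity in P1 for all $M\in G$, if and only if $G$ consists of similarities.
\end{proposition}

\begin{remark}
The constructions in the proofs turn crisp sets into crisp sets. Hence the three results also hold for compact convex random sets.
\end{remark}

\section{Jittered depths and their properties}\label{sec:jit}

\subsection{Definitions}

By Theorem \ref{th:imp}, an estimable depth satisfying P1 for $p\geq2$ must use the behaviour of $s_\X$ in all directions jointly. By P1, it can only use differences of support functions. We therefore measure how far such a difference is from being linear.

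Given $A,B\in\Fc$, let $f=s_A-s_B$ and define
$$
h(v)=\sup_{x\in\R^p,\ \alpha\in[0,1]}\{f(x+v,\alpha)-f(x,\alpha)\},\qquad w(v)=h(v)+h(-v).
$$
For crisp sets, $h$ is the support function of the Demyanov difference of $A$ and $B$ (see \cite{RA}). The function $w$ is a seminorm, so it is the support function of a symmetric compact convex set $S$. Let $\Gamma$ be the covariance matrix of the uniform distribution on $S$, taken within the linear span of $S$. Finally, let $\tau(u)$ be the total variation of $\alpha\mapsto f(u,\alpha)$ on $[0,1]$.

\begin{definition}
The \emph{shape matrix} of $A$ and $B$ is $\Sigma(A,B)=\kappa^2\,\Gamma$, where $\kappa\ge0$ is the smallest number such that
$$
\max\{w(u),\tau(u)\}\le\kappa\,(u^T\Gamma u)^{1/2}\qquad\text{for all }u\in\R^p.
$$
\end{definition}

We write $\|u\|_\Sigma=(u^T\Sigma u)^{1/2}$. The next result contains everything we need about shape matrices.

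\begin{proposition}\label{pr:shape}
The matrix $\Sigma=\Sigma(A,B)$ is well defined. It is a measurable function of $f=s_A-s_B$ and does not change when $f$ is replaced by $-f$. Moreover:
\begin{itemize}
\item[(i)] $\Sigma(M\cdot A+V,M\cdot B+V)=M\Sigma M^T$ for all regular $M$ and all $V\in\Fc$.
\item[(ii)] $\Sigma=0$ if and only if $A=B+\I_{\{c\}}$ for some $c\in\R^p$.
\item[(iii)] One can write $f(u,\alpha)=\langle c,u\rangle+g(u,\alpha)$, where $c\in\R^p$, $g$ is positively homogeneous in $u$, and for all $u,u',\alpha$,
\begin{equation}\label{eq:g}
|g(u,\alpha)-g(u',\alpha)|\le\|u-u'\|_\Sigma,\qquad g(u,\cdot)\text{ has total variation at most }\|u\|_\Sigma.
\end{equation}
\end{itemize}
\end{proposition}

\begin{definition}
Let $\lambda\in(0,1]$ and $\X\in L^0$. Take a copy $\X'$ of $\X$ and a standard normal vector $Z$ in $\R^p$, with $\X,\X',Z$ independent. The \emph{jittered version} of $\X$ is
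$$
\X^\lambda=\X+\I_{\{\zeta\}},\qquad\text{where }\ \zeta=\lambda\,\Sigma(\X,\X')^{1/2}Z.
$$
\end{definition}

\begin{definition}
The \emph{jittered Tukey depth} and the \emph{jittered projection depth} are
$$
D_T^\lambda(A;\X)=D_{FT}(A;\X^\lambda),\qquad D_P^\lambda(A;\X)=D_{FP}(A;\X^\lambda).
$$
The \emph{upper jittered depth} is
$$
D_U^\lambda(A;\X)=\min\Big\{\tfrac12,\ \inf_{u,\alpha}\ \min_{\pm}\ \Pp\big(\pm(s_\X-s_A)(u,\alpha)\le|\langle u,\zeta\rangle|\big)\Big\}.
$$
\end{definition}

\subsection{Properties}

\subsubsection{Equivariance and uniform convergence}

\begin{proposition}\label{pr:jit}
Let $\X\in L^0$. For regular $M$ and $V\in\Fc$, the variables $(M\cdot\X+V)^\lambda$ and $M\cdot\X^\lambda+V$ have the same distribution. If $\X$ is functionally symmetric with respect to $A$, so is $\X^\lambda$. If $\X=V+\I_{\{X\}}$ for a random vector $X$, then $\X^\lambda=\X$.
\end{proposition}

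Let $\Phi$ be the standard normal distribution function. Put $\Psi(a,b)=\Phi(a/b)$ for $b>0$, and $\Psi(a,0)=\I_{[0,\infty)}(a)$. Define
\begin{equation}\label{eq:kernel}
\phi_{u,\alpha,t}(A,B)=\Psi\big(t-s_A(u,\alpha),\ \lambda\|u\|_{\Sigma(A,B)}\big).
\end{equation}
Then $\Pp(s_{\X^\lambda}(u,\alpha)\le t)=\E\,\phi_{u,\alpha,t}(\X,\X')$. The largest difference between the marginal distribution functions of $(\Xn)^\lambda$ and those of $\X^\lambda$ is therefore
$$
\Delta_n=\sup_{u\in\Sp,\ \alpha\in[0,1],\ t\in\R}\Big|\frac1{n^2}\sum_{i,j=1}^n\phi_{u,\alpha,t}(\X_i,\X_j)-\E\,\phi_{u,\alpha,t}(\X,\X')\Big|.
$$

\begin{theorem}\label{th:dkw}
There is an absolute constant $C$ such that, for all $p,n\ge1$, $\lambda\in(0,1]$ and $\X\in L^0$,
$$
\E\,\Delta_n\le C\sqrt{\frac{p\log(e/\lambda)}{n}}.
$$
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:eps}
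\Delta_n\le\varepsilon_n:=C\sqrt{\frac{p\log(e/\lambda)}{n}}+\sqrt{\frac{2\log(1/\delta)}{n}}.
\end{equation}
Replacing $m$ of the observations by arbitrary fuzzy sets increases $\Delta_n$ by at most $2m/n$.
\end{theorem}

No moment, continuity or shape assumption is made. For $\lambda=0$ and $p\ge2$, Corollary \ref{cor:imp} shows that no distribution-free bound tending to zero exists. However, very little noise is needed: taking $\lambda=n^{-10}$ only costs a factor of order $\sqrt{\log n}$.

\subsubsection{Tukey-type depths}

\begin{theorem}\label{th:tukey}
Let $p\ge1$ and $\lambda\in(0,1]$. The function $D_T^\lambda$ on $\Fc\times L^0$ has the following properties.
\begin{itemize}
\item[(i)] Under functional symmetry, it is semilinear and it is geometric for $\rho_r$, $1<r<\infty$. Its upper level sets are convex.
\item[(ii)] For every random vector $X$, $D_T^\lambda(\I_{\{x\}};\I_{\{X\}})$ is the halfspace depth of $x$.
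\item[(iii)] For every $\X\in L^0$,
$$
\sup_{A\in\Fc}|D_T^\lambda(A;\Xn)-D_T^\lambda(A;\X)|\le\Delta_n,
$$
so the bounds of Theorem \ref{th:dkw} apply.
\item[(iv)] If $\Sigma(\X,\X')$ is regular with positive probability, then every fuzzy set has positive depth, and a center of functional symmetry is the only deepest fuzzy set.
\end{itemize}
\end{theorem}

Thus, with probability at least $1-\delta$, each sample central region lies between the population regions whose levels differ from its own by $\varepsilon_n$. For fixed $\lambda$, the rate is optimal in both $n$ and $p$.

\begin{proposition}\label{pr:lower}
There is an absolute constant $c>0$ such that, for $n\ge p$ and $\lambda\in(0,1]$, every estimator $\widehat D$ based on $n$ observations satisfies
$$
\sup_{\X\in C^0}\E\sup_{A\in\Fc}|\widehat D(A)-D_T^\lambda(A;\X)|\ge c\sqrt{p/n}.
$$
\end{proposition}

Since the noise depends on $\X$, the argument for P2 needs functional symmetry. The weaker $F$-symmetry is covered by $D_U^\lambda$, for which we make no claim that the deepest fuzzy set is unique.

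\begin{theorem}\label{th:upper}
Let $p\ge1$ and $\lambda\in(0,1]$. Under $F$-symmetry, $D_U^\lambda$ is semilinear and it is geometric for $\rho_r$, $1<r<\infty$. For every $\X\in L^0$, with probability at least $1-\delta$,
$$
\sup_{A\in\Fc}|D_U^\lambda(A;\Xn)-D_U^\lambda(A;\X)|\le\varepsilon_n,
$$
for a suitable absolute constant $C$ in \eqref{eq:eps}. As $\lambda\downarrow0$, $D_U^\lambda(A;\X)$ decreases to $\min\{1/2,D_{FT}(A;\X)\}$.
\end{theorem}

\subsubsection{Projection depth}

Medians are unstable when a distribution has a gap at its center, so a rate for projection depth needs some assumption even in $\R$. Let $\gamma>0$. We call $\Y\in L^0$ \emph{$\gamma$-regular} if, for every $(u,\alpha)\in\Sp\times[0,1]$, the median $\mu$ and the MAD $\sigma$ of $s_\Y(u,\alpha)$ satisfy $\sigma>0$ and
$$
\Pp(x<s_\Y(u,\alpha)\le y)\ge\gamma\,\frac{y-x}{\sigma}\qquad\text{for }\mu-2\sigma\le x<y\le\mu+2\sigma.
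$$
This is an affine invariant condition on the one-dimensional marginals of $\Y$.

\begin{theorem}\label{th:proj}
Let $p\ge1$ and $\lambda\in(0,1]$. Under functional symmetry, $D_P^\lambda$ is semilinear and it is geometric for $\rho_r$, $1<r<\infty$. It reduces to multivariate projection depth for points and random vectors. If $\X^\lambda$ is $\gamma$-regular and $\varepsilon_n\le\gamma/8$, then with probability at least $1-\delta$,
$$
|D_P^\lambda(A;\Xn)-D_P^\lambda(A;\X)|\le\frac{14\,\varepsilon_n}{\gamma}\,D_P^\lambda(A;\X)\qquad\text{for all }A\in\Fc.
$$
\end{theorem}

Example \ref{ex:fail} shows that, without jittering, $\gamma$-regularity gives no rate for the sample depth.

\section{Examples}\label{sec:ex}

\begin{example}
Let $A$ and $B$ be trapezoidal fuzzy numbers with vertices $a_1\le\dots\le a_4$ and $b_1\le\dots\le b_4$, and put $d_i=a_i-b_i$. The function $f(\cdot,\alpha)$ has slope $(1-\alpha)d_1+\alpha d_2$ on the negative half-line and slope $(1-\alpha)d_4+\alpha d_3$ on the positive one. Hence $w(1)=\max_id_i-\min_id_i\ge\tau(\pm1)$, and
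$$
\Sigma(A,B)^{1/2}=\max_id_i-\min_id_i.
$$
For crisp intervals this is the absolute difference of their lengths. For balls in $\R^p$ with radii $a$ and $b$, one has $w(v)=2|a-b|\,\|v\|$ and $\tau=0$, so $\Sigma$ is $4(a-b)^2$ times the identity.
\end{example}

\begin{example}\label{ex:fail}
The mechanism of this example is similar to that in \cite{KZ13}. Let $p\ge2$. Take distinct $u_1,\dots,u_K\in\Sp$ and smooth functions $\chi_j$ on $\Sp$ with $\chi_j(u_j)=1$ and $\chi_j(u_i)=0$ for $i\ne j$. Let $\Theta_0,\dots,\Theta_K$ be independent and uniform on $[0,2\pi]$. By Lemma \ref{le:glue} below, applied to $\mathbb B$, for a large constant $L$ there is a random convex set $\X$ with
$$
s_\X(u,\alpha)=L+\cos^3\Big(\Theta_0+\sum_{j=1}^K\Theta_j\chi_j(u)\Big),\qquad u\in\Sp.
$$
Every marginal is distributed as $L+\cos^3\Theta_0$. Its MAD is $2^{-3/2}$ and its density is at least $1/(3\pi)$ on $(L-1,L+1)$. So $\X$ is $(1/30)$-regular for every $K$, and $D_{FP}(\I_{L\mathbb B};\X)=1$.

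Now fix $n$ and $\eta\in(0,1)$. The variables $s_\X(u_j,\alpha)$, $j\le K$, are independent. Hence, with probability tending to one as $K\to\infty$, there is a direction $u_j$ in which all $n$ observations exceed $L+1-\eta$. In that event, $D_{FP}(\I_{L\mathbb B};\Xn)\le\eta$.
\end{example}

\section{Proofs}\label{sec:proofs}

The proof of Theorem \ref{th:imp} has two parts. First we show that, up to a multiple of the minimax error, a function of finite order does not notice a modification of the data on a randomly chosen small set of directions. Then, given two distributions, we construct a third one which is such a modification of the first in one coordinate system and of the second in another.

A \emph{weight} is a $C^2$ function $a:\R^p\setminus\{0\}\to[0,\infty)$ with $a(tu)=a(u)$ for $t>0$. The product of a weight and a support function is given the value $0$ at $u=0$.

\begin{lemma}\label{le:glue}
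Let $p\ge2$, let $a$ be a weight, and put $c(a)=\max_{\Sp}(2\|\nabla a\|+\|\nabla^2a\|)$. If $U\in\Fc$ and $L\ge c(a)\|U_0\|$, then $a(u)s_U(u,\alpha)+L\|u\|$ is the support function of an element of $\Fc$.
\end{lemma}

\begin{proof}
Positive homogeneity is clear. The conditions in $\alpha$ hold because $a$ is non-negative and does not depend on $\alpha$. It remains to show that $as+c(a)\|S\|\,\|\cdot\|$ is convex whenever $s$ is the support function of a compact convex set $S$. By approximation \cite[Section 3.4]{Sch}, we may assume that $s$ is smooth away from the origin.

On $\Sp$ we have $|s|\le\|S\|$ and $\|\nabla s\|\le\|S\|$. Also
$$
\nabla^2(as)=a\nabla^2s+\nabla a\,\nabla s^T+\nabla s\,\nabla a^T+s\nabla^2a,
$$
so the eigenvalues of $\nabla^2(as)$ at $u\in\Sp$ are at least $-c(a)\|S\|$. By homogeneity this matrix annihilates $u$, while the Hessian of the norm at $u$ is the orthogonal projection onto $u^\perp$. Thus the Hessian of $as+c(a)\|S\|\,\|\cdot\|$ is positive semidefinite away from the origin. The function is then convex on every line which misses the origin and, by continuity, on every line.
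\end{proof}

\begin{lemma}\label{le:mom}
For every $m\ge1$ and $\eta\in(0,1)$ there are $\theta\in(0,1)$ and finitely supported probabilities $\pi_0,\pi_1$ on $[0,1]$, with the same first $m$ moments, such that $\pi_0(\{0\})\ge1-\eta$ and $\pi_1(\{\theta\})\ge1-\eta$.
\end{lemma}

\begin{proof}
Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the nodes $j/m$. Every polynomial $q$ of degree at most $m$ satisfies $q(\theta)=\sum_j\ell_j(\theta)q(j/m)$. Hence the positive measures
$$
\sum_j\ell_j(\theta)^+\delta_{j/m}\qquad\text{and}\qquad\delta_\theta+\sum_j\ell_j(\theta)^-\delta_{j/m}
$$
have the same mass and the same first $m$ moments. Let $\pi_0$ and $\pi_1$ be their normalizations. As $\theta\to0$ we have $\ell_0(\theta)\to1$ and $\ell_j(\theta)\to0$ for $j\ge1$, so a small $\theta$ works.
\end{proof}

Until the end of the proof of Theorem \ref{th:imp}, $D$ satisfies its hypotheses and has order $k$. We fix $n$ and write $R=R_n(D,\Hh)$. Let $\TV(P,Q)=\sup_E|P(E)-Q(E)|$, and recall that $\TV(P^n,Q^n)\le n\,\TV(P,Q)$. If $P,Q_1,\dots,Q_K$ are distributions of elements of $\Hh$ and $A\in\Fc$, then
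\begin{equation}\label{eq:lecam}
\Big|D(A;P)-\frac1K\sum_jD(A;Q_j)\Big|\le2R+\TV\Big(P^n,\frac1K\sum_jQ_j^n\Big).
\end{equation}
To see this, take an estimator of $D(A;\cdot)$ with values in $[0,1]$ and worst-case error at most $R+\eta$. Compare its expectations under $P^n$ and under the mixture, and let $\eta\to0$.

A \emph{residual} is a process $F=s_\X-s_A$ with $\X\in\Hh$ and $A\in\Fc$. It is \emph{bounded} if $\X$ is bounded. We set $D[F]=D(A;\X)$, which depends only on the distribution of $F$. Indeed, if $s_\X-s_A$ and $s_\Y-s_B$ are equally distributed, so are $\X+B$ and $\Y+A$, and P1$*$ gives
$$
D(A;\X)=D(A+B;\X+B)=D(A+B;\Y+A)=D(B;\Y).
$$
For a regular matrix $N$, write $(F\circ N)(u,\alpha)=F(Nu,\alpha)$. By \eqref{eq:supp} this is again a residual, and $D[F\circ N]=D[F]$ if $D$ is invariant under $N^T$.

\begin{lemma}\label{le:patch}
For every $\varepsilon>0$, the following holds for all sufficiently large $K$. Let $F,G_1,\dots,G_K$ be any bounded residuals, each $G_j$ independent of $F$. Let $\chi_1,\dots,\chi_K$ be any weights with values in $[0,1]$, at most $p-1$ of which are non-zero at any given point. Then each $(1-\chi_j)F+\chi_jG_j$ is a residual, and
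$$
\Big|D[F]-\frac1K\sum_{j=1}^KD[(1-\chi_j)F+\chi_jG_j]\Big|\le6R+\varepsilon.
$$
\end{lemma}

\begin{proof}
Let $m=k(p-1)$ and $\eta=\min\{1/2,\varepsilon/(8n)\}$. Take $\theta,\pi_0,\pi_1$ from Lemma \ref{le:mom}, and let $K$ satisfy $(K\theta^n)^{-1/2}\le\varepsilon/2$. These choices do not depend on the residuals or the weights.

\emph{Step 1: a family of distributions.} Put $G_0=F$ and write $G_j=s_{\Y_j}-s_{B_j}$ for $0\le j\le K$. Only the distributions of the pairs $(F,G_j)$ matter, so we may assume that $\Y_0,\dots,\Y_K$ are independent. For $\xi\in\{0,1\}^K$ define the weights
$$
a_0^\xi=\prod_{l=1}^K(1-\xi_l\chi_l),\qquad a_j^\xi=\xi_j\chi_j\prod_{l>j}(1-\xi_l\chi_l)\quad(1\le j\le K),
$$
which add up to one. Let $H_\xi=\sum_{j=0}^Ka_j^\xi G_j$. Then $H_\xi=F$ if $\xi=0$, and $H_\xi=(1-\chi_j)F+\chi_jG_j$ if $\xi$ is the $j$th unit vector.

With $V=B_0+\dots+B_K+\I_{L\mathbb B}$, we have
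$$
H_\xi+s_V=\sum_{j=0}^K\big(a_j^\xi s_{\Y_j}+(1-a_j^\xi)s_{B_j}\big)+L\|\cdot\|.
$$
By Lemma \ref{le:glue}, there is a constant $L$ for which this is the support function of a bounded fuzzy random variable for every $\xi$. Call its distribution $P_\xi$. If the $\Y_j$ are continuous then so is $P_\xi$, since each of its marginals is a constant plus a convex combination of independent atomless variables. Thus every $H_\xi$ is a residual.

For a probability $\nu$ on $\{0,1\}^K$, the mixture $P_\nu=\sum_\xi\nu(\{\xi\})P_\xi$ is also the distribution of an element of $\Hh$. Put $J(\nu)=D(V;P_\nu)$. The passage from $\nu^n$ to $P_\nu^n$ is given by a Markov kernel which does not depend on $\nu$. Hence \eqref{eq:lecam} yields
\begin{equation}\label{eq:J}
\Big|J(\nu)-\frac1K\sum_jJ(\nu_j)\Big|\le2R+\TV\Big(\nu^n,\frac1K\sum_j\nu_j^n\Big).
\end{equation}
The values of $H_\xi$ in $k$ given directions involve a fixed set of at most $m$ coordinates of $\xi$. Since $D$ has order $k$, it follows that $J(\nu)=J(\nu')$ whenever $\nu$ and $\nu'$ have the same marginals on all sets of at most $m$ coordinates.

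\emph{Step 2: matching moments.} Let $\beta_t$ be the distribution of $K$ independent Bernoulli$(t)$ variables. Let $\beta_{t,j}$ be the same distribution with the $j$th coordinate set to 1. For $i=0,1$, put
$$
\bar\beta_i=\int\beta_t\,d\pi_i(t),\qquad\bar\beta_{i,j}=\int\beta_{t,j}\,d\pi_i(t).
$$
The marginals of $\beta_t$ and $\beta_{t,j}$ on at most $m$ coordinates are polynomials in $t$ of degree at most $m$. Therefore
\begin{equation}\label{eq:c1}
J(\bar\beta_0)=J(\bar\beta_1),\qquad J(\bar\beta_{0,j})=J(\bar\beta_{1,j}).
\end{equation}
Since $\pi_0(\{0\})\ge1-\eta$, inequality \eqref{eq:J} gives
\begin{equation}\label{eq:c2}
|J(\beta_0)-J(\bar\beta_0)|\le2R+n\eta,\qquad|J(\beta_{0,j})-J(\bar\beta_{0,j})|\le2R+n\eta.
\end{equation}

\emph{Step 3: hiding the modified coordinate.} The density of $K^{-1}\sum_j\beta_{\theta,j}^n$ with respect to $\beta_\theta^n$ is $K^{-1}\theta^{-n}\sum_j\I_{E_j}$. Here $E_j$ is the event that the $j$th coordinate equals 1 in all $n$ observations. Under $\beta_\theta^n$ these events are independent and have probability $\theta^n$. The density thus has mean 1 and variance at most $(K\theta^n)^{-1}$, so the total variation distance is at most $\varepsilon/2$. Since $\pi_1(\{\theta\})\ge1-\eta$, inequality \eqref{eq:J} gives
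\begin{equation}\label{eq:c3}
\Big|J(\bar\beta_1)-\frac1K\sum_jJ(\bar\beta_{1,j})\Big|\le2R+2n\eta+\frac\varepsilon2.
\end{equation}
Combining \eqref{eq:c1}--\eqref{eq:c3}, we obtain $|J(\beta_0)-K^{-1}\sum_jJ(\beta_{0,j})|\le6R+\varepsilon$. This is the claim, because $\beta_0$ and $\beta_{0,j}$ are the point masses at $0$ and at the $j$th unit vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:imp}]
The matrices under which $D$ is invariant form a group containing the orthogonal matrices and $M$. By the singular value decomposition, it contains a matrix $\diag(\sigma_1,\dots,\sigma_p)$ with $\sigma_1>\sigma_2>0$. It also contains the matrix obtained by exchanging $\sigma_1$ and $\sigma_2$. So it contains their quotient $\Lambda=\diag(b,b^{-1},1,\dots,1)$, where $b>1$.

Let $F$ and $G$ be independent bounded residuals. Fix $\varepsilon>0$ and take $K\ge p$ as in Lemma \ref{le:patch}. Choose $v_1,\dots,v_K\in\Sp$ such that any $p$ of them are linearly independent. For small $\delta>0$, the double caps
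$$
C_i=\{u\in\Sp:\min(\|u-v_i\|,\|u+v_i\|)\le\delta\}
$$
are pairwise disjoint, because $p\ge2$. By compactness, for small $\delta$ no point belongs to $p$ of the belts $\{u\in\Sp:|\langle u,v_j\rangle|\le\delta\}$. Let $\omega_j$ be a weight with values in $[0,1]$ which, on $\Sp$, vanishes outside the $j$th belt and equals 1 where $|\langle u,v_j\rangle|\le\delta/2$.

Let $O_i$ be an orthogonal matrix with first column $v_i$, and put $N_{ij}=O_i\Lambda^lO_j^T$ for a positive integer $l$. The function $D$ is invariant under $N_{ij}^T$. For $u\in\Sp$,
$$
\|N_{ij}u-b^l\langle u,v_j\rangle v_i\|\le1.
$$
We may therefore fix $l$ so large that $N_{ij}u/\|N_{ij}u\|\in C_i$ whenever $u\in\Sp$ and $|\langle u,v_j\rangle|\ge\delta/2$. Then the weight $\chi_{ij}=1-\omega_j\circ N_{ij}^{-1}$ vanishes on $\Sp\setminus C_i$. Define
\begin{equation}\label{eq:h1}
H_{ij}=(1-\chi_{ij})F+\chi_{ij}\,(G\circ N_{ij}^{-1}).
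\end{equation}
Composing with $N_{ij}$ exchanges the roles of $F$ and $G$:
\begin{equation}\label{eq:h2}
H_{ij}\circ N_{ij}=(1-\omega_j)G+\omega_j\,(F\circ N_{ij}).
\end{equation}
Apply Lemma \ref{le:patch} to \eqref{eq:h1} with $j$ fixed, and to \eqref{eq:h2} with $i$ fixed. Since $D[H_{ij}\circ N_{ij}]=D[H_{ij}]$, we get
$$
\Big|D[F]-\frac1K\sum_iD[H_{ij}]\Big|\le6R+\varepsilon,\qquad\Big|D[G]-\frac1K\sum_jD[H_{ij}]\Big|\le6R+\varepsilon.
$$
Average the first inequality over $j$ and the second over $i$. Both $D[F]$ and $D[G]$ are then within $6R+\varepsilon$ of $K^{-2}\sum_{i,j}D[H_{ij}]$. As $\varepsilon$ is arbitrary, $|D[F]-D[G]|\le12R$.

Finally, let $\X\in\Hh$ be arbitrary. Conditioning on $\|\X_0\|\le L$, for large $L$, gives a bounded element of $\Hh$. By \eqref{eq:lecam}, this changes $D(A;\X)$ by at most $2R+n\,\Pp(\|\X_0\|>L)$. Doing so for two pairs $(A,\X)$ and $(B,\Y)$ and letting $L\to\infty$, we obtain $|D(A;\X)-D(B;\Y)|\le16R$.
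\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:imp}]
An estimable depth as in the statement is constant by Theorem \ref{th:imp}. Every fuzzy set is then a maximizer, and P4a or P4b forces the constant to be zero. For a standard normal vector, $D_{FP}$ and $D_{FT}$ equal $1$ and $1/2$ at the origin and tend to zero at infinity. This gives the numerical bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
If $G$ contains a matrix which is not a similarity, then $p\ge2$ and Theorem \ref{th:imp} applies. Otherwise, replace the infimum in the definition of $D_{FT}$ by the average over $\Sp\times[0,1]$. The resulting function is non-constant, has order 1, and is invariant under similarities and fuzzy translations. Each of the two probabilities in the integrand is estimated by a sample proportion with mean absolute error at most $1/(2\sqrt n)$. Hence $R_n\le n^{-1/2}$.
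\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:shape}]
Put $L=\|A_0\|+\|B_0\|$. Each $f(\cdot,\alpha)$ is $L$-Lipschitz, so $h$ is finite. It is subadditive, by splitting an increment into two, and it is positively homogeneous because $f$ is. Hence $w$ is a seminorm, and there is $c\in\R^p$ with $\langle c,\cdot\rangle\le h$. The function $g(u,\alpha)=f(u,\alpha)-\langle c,u\rangle$ satisfies
$$
g(x+v,\alpha)-g(x,\alpha)\le h(v)+\langle c,-v\rangle\le w(v).
$$
Since $w$ is even,
\begin{equation}\label{eq:w}
|g(x+v,\alpha)-g(x,\alpha)|\le w(v).
\end{equation}

The number $\tau(u)$ is also the total variation of $g(u,\cdot)$. By monotonicity of support functions in $\alpha$, we have $\tau(u)\le2L\|u\|$. Let $\Pi$ be the orthogonal projection onto the span of $S$. Since $w$ vanishes on the kernel of $\Pi$, we have $w(u)=w(\Pi u)$ and, by \eqref{eq:w}, $\tau(u)=\tau(\Pi u)$. Both are thus at most $2L\|\Pi u\|$. As $\Gamma$ is positive definite on the span of $S$ and vanishes on its orthogonal complement, $\kappa$ is finite. This proves that $\Sigma$ is well defined and that (iii) holds.

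If $\Sigma=0$ then $g=0$, so $A=B+\I_{\{c\}}$. Conversely, in that case $w=0$ and $\Gamma=0$. This is (ii). The transformation in (i) replaces $w$ and $\tau$ by $w\circ M^T$ and $\tau\circ M^T$. It therefore replaces $S$ by $MS$ and $\Gamma$ by $M\Gamma M^T$, and it leaves $\kappa$ unchanged. Replacing $f$ by $-f$ changes neither $w$ nor $\tau$.

It remains to check measurability. By continuity in $x$ and left-continuity in $\alpha$, the suprema defining $h(v)$ and $\tau(u)$ can be restricted to rational arguments and rational partitions. So $S$ is a measurable function of $f$. The matrix $\Gamma$ is the limit, as $j\to\infty$, of the covariance matrices of the uniform distributions on $S+j^{-1}\mathbb B$, each of which is continuous in $S$. Finally, $\tau$ is lower semicontinuous, so the inequality defining $\kappa$ need only be checked for rational $u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:jit}]
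By Proposition \ref{pr:shape}(i), conditionally on $(\X,\X')$, the noise associated with $M\cdot\X+V$ is centered normal with covariance $\lambda^2M\Sigma(\X,\X')M^T$. So is $M\zeta$, which proves the first claim.

Under functional symmetry, put $F=s_\X-s_A$ and $F'=s_{\X'}-s_A$. The triples $(F,F',Z)$ and $(-F,-F',-Z)$ are equally distributed, and $\Sigma(\X,\X')$ is an even measurable function of $F-F'$. Hence the process $s_{\X^\lambda}-s_A=F+\langle\cdot,\zeta\rangle$ is symmetric. The last claim follows from Proposition \ref{pr:shape}(ii).
\end{proof}

The proof of Theorem \ref{th:dkw} uses two standard facts. We denote covering numbers by $\mathcal N$.
\begin{itemize}
\item[(E1)] For a class $\mathcal C$ of sets with VC dimension $d$, any probability $Q$ and $\varepsilon\in(0,1]$, one has $\mathcal N(\varepsilon,\mathcal C,L^1(Q))\le e(d+1)(2e/\varepsilon)^d$ \cite{Hau}.
\item[(E2)] Let $P_n$ be the empirical measure of $n$ independent observations from $P$, and let $\mathcal G$ be a $P$-measurable class of $[0,1]$-valued functions. Then
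$$
\E\sup_{q\in\mathcal G}|P_nq-Pq|\le\frac{C}{\sqrt n}\,\sup_Q\int_0^1\sqrt{1+\log\mathcal N(\varepsilon,\mathcal G,L^2(Q))}\,d\varepsilon,
$$
where $C$ is absolute and $Q$ ranges over finitely supported probabilities \cite[Theorem 2.14.1]{VW}.
\end{itemize}
The kernel \eqref{eq:kernel} is jointly measurable in $(u,\alpha,t,A,B)$, and its index ranges over a Polish space. By the measurable projection theorem, the suprema below are measurable for the completed probabilities. In particular, the measurability requirement of (E2) is met.

The next lemma is the key step. It allows the matrices $\Sigma_z$ to be singular and to have unrelated sizes and orientations.

\begin{lemma}\label{le:cover}
For each $z$ in some set, let $c_z\in\R^p$, let $\Sigma_z$ be positive semidefinite, and let $g_z$ be positively homogeneous in $u$ and satisfy \eqref{eq:g} with $\Sigma=\Sigma_z$. For $\lambda\in(0,1]$, let $\mathcal G$ be the class of functions
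$$
q_{u,t,\alpha}(z)=\Psi\big(t-\langle c_z,u\rangle-g_z(u,\alpha),\ \lambda\|u\|_{\Sigma_z}\big),\qquad(u,t,\alpha)\in\R^p\times\R\times[0,1].
$$
Then, for every finitely supported probability $Q$ and every $\varepsilon\in(0,1]$,
$$
\mathcal N(2\varepsilon,\mathcal G,L^1(Q))\le e(p+2)\Big(\frac{90e}{\lambda\varepsilon}\Big)^{p+1}\Big(1+\frac1{\lambda\varepsilon}\Big).
$$
\end{lemma}

\begin{proof}
\emph{Step 1: comparison with halfspaces.} For $\vartheta=(u,t)\in\R^{p+1}$, define the linear map
$$
T_z\vartheta=\big(t-\langle c_z,u\rangle,\ \Sigma_z^{1/2}u\big)\in\R^{p+1}.
$$
Let $W$ be a standard normal vector in $\R^{p+1}$. Let $r_z(\vartheta,\vartheta')$ be the probability that exactly one of $\langle W,T_z\vartheta\rangle$ and $\langle W,T_z\vartheta'\rangle$ is positive. We claim that
\begin{equation}\label{eq:half}
|q_{\vartheta,\alpha}(z)-q_{\vartheta',\alpha}(z)|\le\frac{45}{\lambda}\,r_z(\vartheta,\vartheta')\qquad\text{for all }z\text{ and }\alpha.
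\end{equation}
Note that $|g_z(u,\alpha)|\le\|u\|_{\Sigma_z}$, because $g_z(0,\alpha)=0$. If $T_z\vartheta=T_z\vartheta'=0$, both terms on the left equal $\Psi(0,0)$. If exactly one of the two vectors vanishes, then $r_z=1/2$ and the claim is trivial.

In the remaining case we may assume $\|T_z\vartheta\|=\|T_z\vartheta'\|=1$, since neither side changes when $\vartheta$ or $\vartheta'$ is multiplied by a positive number. The angle between these two unit vectors is $\pi r_z$. Hence their distance $d$ is at most $\pi r_z$.

Write $T_z\vartheta=(x,y)$ and $v=(a,b)=(x-g_z(u,\alpha),\lambda\|y\|)$, so that $q_{\vartheta,\alpha}(z)=\Psi(v)$. Define $x',y',v'$ from $\vartheta'$ in the same way. We have
$$
1\le|x|+\|y\|\le|a|+2b/\lambda\le3\|v\|/\lambda,
$$
and likewise for $v'$. By \eqref{eq:g},
$$
\|v-v'\|\le|x-x'|+2\|y-y'\|\le3d.
$$
The angle between $v$ and $v'$ is therefore at most $\pi\|v-v'\|/\|v\|\le9\pi d/\lambda$.

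On the closed upper half-plane without the origin, $\Psi$ equals $\Phi(\cot\varphi)$, where $\varphi\in[0,\pi]$ is the polar angle. This function of $\varphi$ is $\frac12$-Lipschitz, since $(1+s^2)\Phi'(s)\le\frac12$ for all $s$. Thus $|\Psi(v)-\Psi(v')|\le9\pi^2r_z/(2\lambda)$, which proves \eqref{eq:half}.

Let $Q'$ be the distribution of $T_z^TW$ when $z$ has distribution $Q$ and is independent of $W$. Let $E_\vartheta=\{y\in\R^{p+1}:\langle y,\vartheta\rangle>0\}$. Integrating \eqref{eq:half} gives
$$
\sup_\alpha\|q_{\vartheta,\alpha}-q_{\vartheta',\alpha}\|_{L^1(Q)}\le\frac{45}\lambda\,Q'(E_\vartheta\,\triangle\,E_{\vartheta'}).
$$
The sets $E_\vartheta$ have VC dimension $p+1$. By (E1), there is a set $\mathcal T$ of at most $e(p+2)(90e/(\lambda\varepsilon))^{p+1}$ parameters such that every $q_{\vartheta,\alpha}$ is within $\varepsilon$ of $q_{\vartheta',\alpha}$ for some $\vartheta'\in\mathcal T$.

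\emph{Step 2: the levels.} Fix $\vartheta=(u,t)\in\mathcal T$. If $\|u\|_{\Sigma_z}=0$, then $q_{\vartheta,\alpha}(z)$ does not depend on $\alpha$. Otherwise, its total variation in $\alpha$ is at most $1/\lambda$, by \eqref{eq:g} and $\Phi'\le1$. So the map $\alpha\mapsto q_{\vartheta,\alpha}$ has total variation at most $1/\lambda$ in $L^1(Q)$. An $\varepsilon$-separated subset of its image then has at most $1+1/(\lambda\varepsilon)$ elements, and a maximal one is an $\varepsilon$-net of that image. The union of these nets over $\mathcal T$ is the required cover.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dkw}]
We may assume $n\ge2$. Let $P$ be the distribution of $\X$, and let $\phi$ range over the kernels \eqref{eq:kernel}.

Fix $B$. By Proposition \ref{pr:shape}(iii),
$$
t-s_A(u,\alpha)=\big(t-s_B(u,\alpha)\big)-\langle c_{A,B},u\rangle-g_{A,B}(u,\alpha),
$$
and the first bracket does not depend on $A$. So the functions $\phi(\cdot,B)$ belong to a class as in Lemma \ref{le:cover}. For fixed $A$, the same is true of the functions $\phi(A,\cdot)$, taking $c_z=0$ and $g_z=0$.

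For $[0,1]$-valued functions, the squared $L^2(Q)$ distance is at most the $L^1(Q)$ distance. Hence both classes satisfy
$$
1+\log\mathcal N(\varepsilon,\cdot\,,L^2(Q))\le C_1\,p\log\frac{e}{\lambda\varepsilon},\qquad0<\varepsilon\le1,
$$
with $C_1$ absolute. By (E2), for all $A$ and $B$,
\begin{equation}\label{eq:sections}
\E\sup_\phi|(P_n-P)\phi(\cdot,B)|\le b_n,\qquad\E\sup_\phi|(P_n-P)\phi(A,\cdot)|\le b_n,
\end{equation}
where $b_n=C_2\sqrt{p\log(e/\lambda)/n}$ and $C_2$ is absolute. Now
$$
\frac1{n^2}\sum_{i,j}\phi(\X_i,\X_j)-\E\,\phi(\X,\X')=\frac1n\sum_j(P_n-P)\phi(\cdot,\X_j)+\int(P_n-P)\phi(A,\cdot)\,dP(A).
$$
In the $j$th term of the sum on the right, the observation $\X_j$ contributes at most $1/n$, and the other $n-1$ observations are independent of it. Conditioning on $\X_j$ and using \eqref{eq:sections}, we obtain $\E\,\Delta_n\le1/n+b_{n-1}+b_n$. This is the first claim.

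Replacing $m$ observations alters at most $2mn$ of the $n^2$ terms, so it changes $\Delta_n$ by at most $2m/n$. The case $m=1$ and the bounded differences inequality \cite{McD} give $\Pp(\Delta_n>\E\,\Delta_n+x)\le e^{-nx^2/2}$. This proves \eqref{eq:eps}.
\end{proof}

Properties P3 and P4 for the three jittered depths follow from a single argument, which is essentially the one used in \cite{GNT22,GNT24}.

\begin{lemma}\label{le:inf}
Let $D(A)=\inf_{u,\alpha}q_{u,\alpha}(s_A(u,\alpha))$, where each $q_{u,\alpha}:\R\to[0,1]$ is quasi-concave and tends to zero at $+\infty$. Then $D$ has convex upper level sets and satisfies P3a and P4a. It also satisfies P3b and P4b for $\rho_r$, $1<r<\infty$.
\end{lemma}

\begin{proof}
An infimum of quasi-concave functions is quasi-concave. This gives the convexity of the level sets and P3a. If $\rho_r(A,V)=\rho_r(A,U)+\rho_r(U,V)$, the strict convexity of $L^r$ shows that $U=(1-t)\cdot A+t\cdot V$ for some $t\in[0,1]$. So P3b follows from P3a.

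In P4a and P4b, the norm of the $0$-level of the argument tends to infinity. For every $U$, one of the $2p$ signed coordinate vectors $u$ satisfies $s_U(u,0)\ge\|U_0\|/\sqrt p$. Hence $D(U)\to0$ as $\|U_0\|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tukey}]
The depth $D_{FT}$ satisfies P1, and P2 for $F$-symmetry \cite{GNT22}. By Proposition \ref{pr:jit}, $D_T^\lambda$ then satisfies P1, P2 for functional symmetry, and (ii). The rest of (i) follows from Lemma \ref{le:inf}.

The number $\Delta_n$ bounds the differences between the marginal distribution functions of $(\Xn)^\lambda$ and $\X^\lambda$. Hence it also bounds the differences between their left limits. Taking minima and infima gives (iii).

For (iv), choose $L,b>0$ such that the event $\Omega'$ on which $\|\X_0\|\le L$ and all eigenvalues of $\Sigma(\X,\X')$ are at least $b^2$ has positive probability. Conditioning on $(\X,\X')$,
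$$
D_T^\lambda(A;\X)\ge\Pp(\Omega')\,\Phi\Big(-\frac{L+\|A_0\|}{\lambda b}\Big)>0.
$$
Moreover, each $s_{\X^\lambda}(u,\alpha)$ gives positive probability to every open interval. Let $A$ be a center of functional symmetry and let $U\ne A$. Then $s_U(u,\alpha)\ne s_A(u,\alpha)$ for some $(u,\alpha)$, and one of the two tail probabilities at $s_U(u,\alpha)$ is less than $1/2$. Thus $D_T^\lambda(U;\X)<1/2\le D_T^\lambda(A;\X)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:lower}]
This is a standard reduction to the estimation of a normal mean. Let $X$ be normal with identity covariance and mean $\theta\in\Theta=\{\pm n^{-1/2}\}^p$. By Theorem \ref{th:tukey}(ii), the depth of $\I_{\{x\}}$ is $D_\theta(x)=\Phi(-\|x-\theta\|)$. Since $\Theta$ has diameter at most 2,
$$
D_\theta(\theta)-D_{\theta'}(\theta)\ge\Phi'(2)\,\|\theta-\theta'\|\qquad\text{for }\theta,\theta'\in\Theta.
$$
Let $\widehat\theta$ minimize $\max_{x\in\Theta}|\widehat D(\I_{\{x\}})-D_{\theta'}(x)|$ over $\theta'\in\Theta$. By the triangle inequality, the uniform error of $\widehat D$ is at least $\Phi'(2)\|\widehat\theta-\theta\|/2$.

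Under the uniform prior on $\Theta$, any estimator gets the sign of each coordinate wrong with probability at least $\Phi(-1)$. If $N$ signs are wrong, then $\|\widehat\theta-\theta\|=2\sqrt{N/n}\ge2N/\sqrt{np}$. Taking expectations proves the claim with $c=\Phi'(2)\Phi(-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
\emph{Properties P1--P4.} As in the proof of Proposition \ref{pr:jit}, the noise for $M\cdot\X+V$ may be taken to be $M\zeta$. By \eqref{eq:supp} and homogeneity, the events defining the transformed depth at $u$ are those defining the original depth at $M^Tu/\|M^Tu\|$. This gives P1. Since $\min\{1/2,D_{FT}\}\le D_U^\lambda\le1/2$, a center of $F$-symmetry has the maximal depth $1/2$. This gives P2. Lemma \ref{le:inf} gives P3 and P4.

\emph{Estimation.} Put $t=s_A(u,\alpha)$. The two probabilities in the definition of $D_U^\lambda$ are the expectations of
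$$
\min\Big\{1,\ 2\Psi\big(\pm(t-s_\X(u,\alpha)),\ \lambda\|u\|_{\Sigma(\X,\X')}\big)\Big\}.
$$
The hypotheses of Lemma \ref{le:cover} are unaffected by changing the signs of $t$, $c_z$ and $g_z$, and the map $x\mapsto\min\{1,2x\}$ is 2-Lipschitz. So the proof of Theorem \ref{th:dkw} applies to the union of these two families of kernels, with a larger absolute constant.

\emph{The limit.} As $\lambda\downarrow0$, the events in the definition decrease to $\{\pm(s_\X-s_A)(u,\alpha)\le0\}$. It remains to exchange the infimum over $\lambda$ with the infimum over $(u,\alpha)$ and the sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:proj}]
Properties P1 and P2 and the reduction to the multivariate case follow from Proposition \ref{pr:jit} and \cite[Proposition 3.2 and Theorem 3.3]{GNT24}. Lemma \ref{le:inf} gives P3 and P4.

Assume $\Delta_n\le\varepsilon_n$ and put $\eta=\varepsilon_n/\gamma\le1/8$. Fix $(u,\alpha)$. Let $Y$ and $Y_n$ be the values at $(u,\alpha)$ of the support functions of $\X^\lambda$ and $(\Xn)^\lambda$, the sample being fixed. Denote their medians by $\mu,\mu_n$ and their MADs by $\sigma,\sigma_n$. For $\eta<\eta'\le2$, regularity gives
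$$
\Pp(Y_n\le\mu+\eta'\sigma)\ge\tfrac12+\gamma\eta'-\varepsilon_n>\tfrac12,\qquad\Pp(Y_n\le\mu-\eta'\sigma)\le\tfrac12-\gamma\eta'+\varepsilon_n<\tfrac12.
$$
Hence $|\mu_n-\mu|\le\eta\sigma$.

The distribution functions of $|Y-\mu|$ and $|Y_n-\mu|$ differ by at most $2\varepsilon_n$. The first one grows at rate at least $\gamma/\sigma$ on $[0,2\sigma]$. By the same argument, the median of $|Y_n-\mu|$ is within $2\eta\sigma$ of $\sigma$. Replacing $\mu$ by $\mu_n$ changes that median by at most $\eta\sigma$, so $|\sigma_n-\sigma|\le3\eta\sigma$.

For every $t\in\R$, the ratio of $\sigma_n/(\sigma_n+|t-\mu_n|)$ to $\sigma/(\sigma+|t-\mu|)$ therefore lies in
$$
\Big[\frac{1-3\eta}{1+4\eta},\ \frac{1+3\eta}{1-4\eta}\Big]\subseteq[1-14\eta,\ 1+14\eta].
$$
Setting $t=s_A(u,\alpha)$ and taking infima over $(u,\alpha)$ finishes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

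For random vectors, one-dimensional projections are enough to build a depth which is affine invariant and estimable without assumptions. For fuzzy random variables in dimension $p\ge2$, no bounded number of directions at a time is enough (Theorem \ref{th:imp}). This complements the discussion of rigid-body invariance in \cite[Remark 4.11]{GNT24}: a non-constant estimable depth of finite order can add rescalings to P1$*$, but no other matrix (Proposition \ref{pr:sharp}). The information which is missing is modest, since one matrix for each pair of observations restores the multivariate rate (Theorem \ref{th:tukey}).

Theorem \ref{th:imp} does not apply to models restricted to a fixed parametric family of shapes. Nor does it apply to depths whose definitions involve all directions at once, such as the natural depths $D_r$, $r>1$, of \cite{GNT24} or the naive simplicial depth of \cite{GNT23}.

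A jittered depth is a different population quantity from the original one, as Corollary \ref{cor:imp} shows it must be for Tukey depth. When shapes differ by fine oscillations, the noise can exceed the marginal dispersion unless $\lambda$ is small. The logarithmic dependence on $\lambda$ makes small values affordable, but we have not shown that this dependence is optimal. The choice of $\lambda$ from the data and the computation of shape matrices for general fuzzy sets with $p\ge2$ are left for future work.

\end{document}
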